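# Uzawa's algorithm for $L^1$-fitting: A sharp integral test for norm convergence of the multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glowinski, Kärkkäinen, Valkonen and Ivannikov showed that the Uzawa algorithm for $L^1$-fitting over $H^1_0$ converges in $W^{s,p}$ for $s<2$, with weakly convergent multipliers. We prove that the multipliers converge in norm, which gives $s=2$, $p<\infty$ on smooth domains and axis-parallel rectangles. We then determine how far the problem can be perturbed by a filter before this fails. On a square, let the filter multiply the sine modes of frequency $r$ by factors between $\kappa(r)$ and $1$, where $0<\kappa\le 1/2$ is nonincreasing. For the usual step sizes, the multipliers converge in norm for all such filters and all data if and only if $\int_1^\infty dr/(r\log^2\kappa(r))=\infty$. When the integral is finite, we construct a filter and data for which the multiplier error keeps any prescribed fraction, less than one, of its initial norm. The same happens without a filter on an explicit closed subspace of $H_0^1$.

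**AMS Subject Classification:** 65K10, 65J22, 90C25, 68U10
**Key words:** $L^1$-fitting, Uzawa algorithm, gradient projection, weak and strong convergence

## 1 Introduction

This article is concerned with the iterative solution of the problem

$$\min_{v\in V}\ \int_\Omega|Kv-z|\,dx+\frac12a(v,v),\qquad a(u,v)=\int_\Omega(\beta_1\partial_1u\,\partial_1v+\beta_2\partial_2u\,\partial_2v)\,dx. \tag{1}$$

Here $\Omega\subset\mathbb R^2$ is a bounded domain, $\beta_1,\beta_2>0$, $z\in L^2(\Omega)$, $V$ is a closed subspace of $H_0^1(\Omega)$, and $K$ is a bounded linear operator on $L^2(\Omega)$. We write $A=-\beta_1\partial_1^2-\beta_2\partial_2^2$, with Dirichlet conditions.

For $K=I$, this is the denoising model of Glowinski, Kärkkäinen, Valkonen and Ivannikov [10]. Their Theorem 2.1 states, for $V=H_0^1(\Omega)$, that the iterates $u^n$ of an Uzawa algorithm converge in $W^{s,p}(\Omega)$ for $s<2$ and $p<\infty$. The multipliers of the algorithm satisfy $Au^n=-\lambda^n$. The endpoint $s=2$ therefore amounts to norm convergence of $\lambda^n$, whereas the argument in [10] gives weak convergence. We prove the following, for constant step sizes in the usual range.

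* For $K=I$ and $V=H^1_0(\Omega)$ the multipliers converge in norm. Hence $s=2$ is attained on smooth domains and axis-parallel rectangles. There is no general rate at this endpoint, and $p=\infty$ is impossible.

* Let $\Omega=(0,\pi)^2$ and $V=H_0^1(\Omega)$. Let $K$ multiply the sine modes of frequency $r$ by factors in $[\kappa(r),1]$, with $0<\kappa\le1/2$ nonincreasing. Norm convergence holds for all such $K$ and all $z$ if and only if
$$\int_1^\infty\frac{dr}{r\,\log^2\kappa(r)}=\infty. \tag{2}$$

* On the square, norm convergence can fail for $K=I$ when $V$ is a suitable explicit closed subspace of $H^1_0(\Omega)$. Such subspaces are allowed in the problem formulation of [10].

For instance, if $\kappa(r)=\exp(-(\log r)^\alpha)$ for large $r$, then (2) holds exactly for $\alpha\le1/2$. Thus a filter which loses less than any positive fraction of a derivative can destroy norm convergence.

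As noted in [10, Remark 2.5], the algorithm is a gradient projection method for a convex quadratic under pointwise bounds. In inverse problems it is called the projected Landweber method. Its weak convergence is classical [7, 11]. Norm convergence of related iterations is known under symmetry [1], under compactness, interiority or uniform convexity assumptions [5], for weighted $\ell^p$ penalties [6], and for affine constraints, recently with acceleration [2]. These results do not apply here for general data: the Hessian is compact, and the constraint set is noncompact, has empty interior, and need not be symmetric about the solution.

Iterations which converge only weakly were constructed by Genel and Lindenstrauss [8], Güler [12] and Hundal [13]; see also [14]. Xu [16] deduced an example for gradient projection. These examples use specially built convex sets, functions or maps, and Borwein, Sims and Tam [3] discuss whether such behavior occurs in realistic problems. From [13, 14] we borrow the idea of turning a vector through successive coordinate planes in small steps, at a cost quadratic in the step. In our example the constraint is $|\lambda|\le1$ and the objective is a quadratic that is diagonal in the sine basis. We know of no earlier example of this kind, nor of an earlier sharp criterion such as (2).

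Section 2 recalls the algorithm and its standard estimates. Section 3 proves norm convergence under (2), on any bounded domain and for smoothing operators of any finite order. The example is built in Section 4, and Section 5 shows that it makes (2) sharp.

## 2 The Uzawa algorithm and the dual of problem (1)

We denote the $L^2$ inner product and norm by $(\cdot,\cdot)$ and $\|\cdot\|$. Let $\Lambda=\{\mu\in L^2(\Omega):|\mu|\le1\text{ a.e.}\}$, and let $P_\Lambda$ be the projection onto $\Lambda$, that is, truncation at $\pm1$. Starting from $\lambda^0\in\Lambda$, the algorithm reads

$$\begin{aligned}&u^n\in V,\qquad a(u^n,v)+(\lambda^n,Kv)=0\quad\forall v\in V,\\ &\lambda^{n+1}=P_\Lambda[\lambda^n+\rho(Ku^n-z)].\end{aligned} \tag{3}$$

The first line gives $Ku^n=-G\lambda^n$, where $G$ is a bounded, self-adjoint, positive semidefinite operator. If $V=H^1_0(\Omega)$, then $G=KA^{-1}K^*$. We put $[\mu]=(G\mu,\mu)^{1/2}$ and assume throughout that

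$$0<\rho\le\rho_0,\qquad\theta:=2-\rho_0\|G\|>0. \tag{4}$$

This covers all step sizes allowed in [10, Theorem 2.1].

A *multiplier* is a minimizer of $\mathcal J^*(\mu)=\frac12[\mu]^2+(z,\mu)$ over $\Lambda$. Multipliers exist by weak compactness, and there is only one if $G$ is injective. A function $\lambda\in\Lambda$ is a multiplier if and only if

$$\lambda w=|w|,\qquad\text{where } w=-G\lambda-z. \tag{5}$$

The solution $u$ of (1) is obtained from $\lambda$ as $u^n$ is from $\lambda^n$. For a fixed multiplier $\lambda$ we set

$$e^n=\lambda^n-\lambda,\qquad\Delta_n=\mathcal J^*(\lambda^n)-\mathcal J^*(\lambda)=\tfrac12[e^n]^2-(w,e^n).$$

Let $\nu^n$ be the part removed by the truncation in (3), so that

$$e^{n+1}+\nu^n-\rho w=e^n-\rho Ge^n,\qquad\nu^n\lambda^{n+1}=|\nu^n|. \tag{6}$$

**Lemma 2.1.** *The sequence $\|e^n\|$ is nonincreasing, and*

$$\theta\rho\sum_n[e^n]^2\le\|e^0\|^2,\qquad\sum_n\Delta_n<\infty,\qquad\sum_n\int_\Omega(1-|\lambda|)|\nu^n|\,dx<\infty, \tag{7}$$

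$$\Delta_n-\Delta_{n+1}\ge\frac{\theta}{2\rho}\|e^{n+1}-e^n\|^2. \tag{8}$$

*Moreover, $\lambda^n$ converges weakly to a multiplier.*

*Proof.* Taking squared norms in (6) and using $\|Ge\|^2\le\|G\|[e]^2$, we get

$$\|e^{n+1}\|^2+2(\nu^n,e^{n+1})-2\rho(w,e^{n+1})\le\|e^n\|^2-\theta\rho[e^n]^2 .$$

Pointwise, $\nu^ne^{n+1}\ge(1-|\lambda|)|\nu^n|$ by (6), and $-we^{n+1}\ge0$ by (5). This gives the monotonicity and, after summation, (7).

For $d=\lambda^{n+1}-\lambda^n$, the projection inequality gives $(G\lambda^n+z,d)\le-\|d\|^2/\rho$. Since $\Delta_{n+1}-\Delta_n=(G\lambda^n+z,d)+\frac12[d]^2$, we obtain (8).

Finally, $\Delta_n\to0$, so all weak cluster points are multipliers. The distance to every multiplier is nonincreasing, so Opial's lemma gives weak convergence. □

## 3 Norm convergence of the multipliers

### 3.1 Generalities

We say that an eigenfunction of $A$ with eigenvalue $r^2$ has *frequency* $r$. Let $\Pi(r)$ be the orthogonal projection onto the frequencies at most $r$. Then

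$$\|\phi-\Pi(r)\phi\|\le r^{-1}a(\phi,\phi)^{1/2}\qquad\forall\phi\in H_0^1(\Omega). \tag{9}$$

Let $\kappa:(0,\infty)\to(0,1/2]$ be nonincreasing. In this section we assume that, for some $\gamma,c,C>0$,

$$c\,\|\kappa(A^{1/2})A^{-\gamma/2}\mu\|\le[\mu]\le C\,\|A^{-\gamma/2}\mu\|\qquad\forall\mu\in L^2(\Omega). \tag{10}$$

For $V=H_0^1(\Omega)$ and $K=(I+A)^{-b}$, $b\ge0$, this holds with $\gamma=1+2b$ and $\kappa\equiv1/2$. Under (10) the multiplier is unique, so $e^n\rightharpoonup0$. Below, $C$ may change from line to line.

### 3.2 The high frequencies of the error

We first show that $n$ iterations leave almost no error at frequencies above $n^{1/(2\gamma)}$. Playing this against the smallness of $[e^n]$ is in the spirit of compensated compactness [15].

We need the following case of the Remez inequality [4]. If $P$ is a polynomial of degree at most $d$, $Q$ is a square, and $E\subset Q$ has measure at least $|Q|/4$, then $\sup_Q|P|\le C_d\sup_E|P|$.

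**Lemma 3.1.** *If (10) holds, then $\|e^n-\Pi(n^{1/(2\gamma)})e^n\|\to0$.*

*Proof.* 1) On $\{|\lambda|=1\}$ we have $|e^n|^2\le2|e^n|=-2\lambda e^n$. By weak convergence, $e^n\to0$ in $L^2$ on this set.

On $\{|\lambda|<1\}$ we have $w=0$, and $\sum_n|\nu^n|<\infty$ almost everywhere by (7). Put $U^n=-\rho\sum_{k<n}Ge^k$. By (6),

$$e^n-U^n=e^0-\sum_{k<n}\nu^k\qquad\text{on }\{|\lambda|<1\},$$

and the right-hand side converges almost everywhere there. Fix $\eta\in(0,1)$. By the theorems of Egorov, Lusin and Tietze, there are a compact set $D\subset\{|\lambda|<1\}$ and a function $g\in C_c(\mathbb R^2)$ such that

$$|\{|\lambda|<1\}\setminus D|\le\eta,\qquad e^n-U^n\to g\ \text{ uniformly on }D.$$

In particular, $\limsup\|e^n-1_De^n\|^2\le4\eta$.

2) For $v$ in the domain of $A^{\gamma/2}$, (10) gives $|(Ge,A^{\gamma/2}v)|\le[e][A^{\gamma/2}v]\le C[e]\|v\|$. Hence $\|A^{\gamma/2}Ge\|\le C[e]$. Since $[e^k]$ is square summable, $\|A^{\gamma/2}U^n\|=o(\sqrt n)$. We can therefore choose $h_n\to0$ with

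$$h_n^\gamma\|A^{\gamma/2}U^n\|\to0,\qquad h_n\,n^{1/(2\gamma)}\to\infty. \tag{11}$$

Fix an integer $m\ge\gamma/2$ and a function $\zeta\in C_c^\infty(\Omega)$ equal to $1$ on $D$. Let $\mathcal P_h$ be the $L^2$ projection onto piecewise polynomials of degree less than $2m$ on the square grid of side $h$. The Bramble–Hilbert lemma and interior regularity give $\|(I-\mathcal P_h)(\zeta v)\|\le Ch^{2m}\|A^mv\|$. Applying this to $\Pi(1/h)v$, and the trivial $L^2$ bound to the rest of $v$, we get

$$\|(I-\mathcal P_h)(\zeta v)\|\le Ch^\gamma\|A^{\gamma/2}v\|.$$

Consequently $P^n=\mathcal P_{h_n}(\zeta U^n+g)$ satisfies $\|e^n-P^n\|_{L^2(D)}\to0$.

3) Call a grid square $Q$ *good* if

$$|Q\cap D|\ge|Q|/2\qquad\text{and}\qquad\int_{Q\cap D}|e^n-P^n|^2dx\le|Q|,$$

and let $D_n$ be the union of the good squares. The grid averages of $1_D$ converge to $1_D$ in $L^1$, and the squares violating the second condition have total area tending to zero. Thus $|D_n\triangle D|\to0$. Also, $D_n\subset\Omega$ for large $n$.

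On a good square, $|e^n-P^n|\le2$ on a subset of measure at least $|Q|/4$, and there $|P^n|\le4$. By the Remez inequality and scaling, $|P^n|\le C$ and $|\nabla P^n|\le C/h_n$ on $Q$, with $C$ depending only on $m$. It follows that $\|1_{D_n}P^n-1_De^n\|\to0$.

4) Take a $\mathbb Z^2$-periodic Lipschitz function $\chi$, with $0\le\chi\le1$, which vanishes on the grid lines and equals $1$ outside a fraction $\eta$ of each square. For large $n$, the function $\phi^n=\chi(\cdot/h_n)1_{D_n}P^n$ belongs to $H_0^1(\Omega)$, and

$$\|\nabla\phi^n\|\le C_\eta/h_n,\qquad\limsup\|e^n-\phi^n\|\le C\sqrt\eta,$$

with $C$ independent of $\eta$. By (9) and (11), $\|\phi^n-\Pi(n^{1/(2\gamma)})\phi^n\|\to0$. Since $\eta$ is arbitrary, the lemma follows. □

### 3.3 The convergence theorem

**Theorem 3.1.** *Suppose that (4) and (10) hold and that $\kappa$ satisfies (2). Then, for all $z\in L^2(\Omega)$, $\lambda^0\in\Lambda$ and $p\in[1,\infty)$, we have $\lambda^n\to\lambda$ in $L^p(\Omega)$.*

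*Proof.* Put $x_i=e^{4^i}$ and $b_i=(4^i\Delta_{4^i})^{1/2}$. Since $\Delta_n$ is nonincreasing and summable, $\sum b_i^2<\infty$. From $\Delta_n\ge\frac12[e^n]^2$, and from (8) with the Schwarz inequality, we obtain

$$[x_i]\le C2^{-i}b_i,\qquad\|x_{i+1}-x_i\|\le Cb_i. \tag{12}$$

Let $r_i=2^{i/\gamma}$ and $\ell_i=\lceil\log_2(1/\kappa(r_i))\rceil$. These positive integers are nondecreasing, and (2) means that $\sum\ell_i^{-2}=\infty$. By (10) and (12),

$$\|\Pi(r_i)x_{i+\ell_i}\|\le C\,2^{i+\ell_i}[x_{i+\ell_i}]\le Cb_{i+\ell_i}\to0.$$

On the other hand, Lemma 3.1 gives $\|\Pi(r_i)x_i\|\to e_\infty:=\lim\|e^n\|$.

Suppose that $e_\infty>0$, and let $B_i=\{i,\dots,i+\ell_i-1\}$. For large $i$,

$$\frac{e_\infty^2}{4}\le\|x_{i+\ell_i}-x_i\|^2\le C\ell_i\sum_{m\in B_i}b_m^2,$$

and therefore

$$\sum_{m\in B_i}\ell_m^{-2}\le\frac1{\ell_i}\le\frac{C}{e_\infty^2}\sum_{m\in B_i}b_m^2.$$

The large integers can be partitioned into consecutive blocks of the form $B_i$. Summing over them gives $\sum\ell_m^{-2}<\infty$, a contradiction. Hence $e_\infty=0$. The other exponents $p$ follow from $|e^n|\le2$. □

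**Corollary 3.1.** *Let $K=I$ and $V=H_0^1(\Omega)$, where $\Omega$ is of class $C^{1,1}$ or is an axis-parallel rectangle. Under (4), $u^n\to u$ in $W^{2,p}(\Omega)$ for all $p<\infty$.*

*Proof.* We have $A(u^n-u)=-e^n$. Apply Theorem 3.1 and the estimate $\|v\|_{W^{2,p}}\le C_p\|Av\|_{L^p}$, $2\le p<\infty$, for the Dirichlet problem [9, Chapter 9]. On a rectangle, this estimate follows from the interior one by odd reflection. □

In the next two remarks, $\Omega=(0,\pi)^2$, $K=I$, $V=H_0^1(\Omega)$ and $\lambda^0=0$.

**Remark 3.1.** *The exponent $p=\infty$ is impossible, even for analytic data.* Let $\lambda=-\operatorname{sign}\cos x_1$. The function $u=-A^{-1}\lambda$ is Lipschitz and odd about $x_1=\pi/2$, so $|u|\le M|\cos x_1|$ for some $M$. By (5), $\lambda$ is the multiplier for $z=M\cos x_1$. Each $\lambda^n$ is continuous, so $\|A(u^n-u)\|_{L^\infty}\ge1$ for all $n$.

**Remark 3.2.** *There is no general rate in Corollary 3.1.* Let $\eta_n\to0$. Take $\lambda=\sum_{i\ge1}2^{-i}\sin(q_ix_1)\sin x_2$, with increasing integers $q_i$, and $z=-G\lambda$. Truncation does not increase the Dirichlet integral, so $\|\nabla\lambda^n\|\le Cn$ with $C$ independent of the $q_i$. Testing with the $i$th mode gives $\|e^n\|\ge2^{-i}\pi/2-Cn/q_i$. Choose increasing $N_i$ with $\eta_n\le2^{-i}$ for $n\ge N_i$, and then $q_i\ge2^{i+1}CN_{i+1}$. It follows that $\|e^n\|\ge\eta_n$ for all $n\ge N_1$.

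## 4 An example in which the multipliers converge only weakly

### 4.1 Generalities

From now on $\Omega=(0,\pi)^2$. The orthonormal eigenfunctions $E_{pq}=\frac2\pi\sin px_1\sin qx_2$ have frequencies $r_{pq}=(\beta_1p^2+\beta_2q^2)^{1/2}$. Let $L_j$, $j\ge0$, be integers with

$$2\le L_j\le L_{j+1}\le2L_j,\qquad\sum_j1/L_j<\infty. \tag{13}$$

Let $p_0\ge2$ be a power of two, and set

$$\varepsilon_j=2^{-L_j},\qquad p_{j+1}=\varepsilon_j^{-4}p_j,\qquad\Sigma_j=\{(p_j,q):1\le q\le p_j\},\qquad\Sigma=\bigcup_j\Sigma_j .$$

We consider operators $G$ which agree with $A^{-1}$ except on the sparse set $\Sigma$:

$$GE_{pq}=\frac{\hat K_{pq}^2}{r_{pq}^{2}}E_{pq},\qquad\hat K_{pq}=1\ \text{ off }\Sigma,\qquad0\le\hat K_{pq}\le\varepsilon_j^9\ \text{ on }\Sigma_j. \tag{14}$$

Note that $\|G\|=1/(\beta_1+\beta_2)$.

**Theorem 4.1.** *Assume (13) and (14), and let $0<\rho_0<2(\beta_1+\beta_2)$ and $0<\eta<1$. There exists $z\in H^2(\Omega)\cap H_0^1(\Omega)$ with the following property. For $\lambda^0=0$ and every $\rho\in(0,\rho_0]$, the weak limit $\lambda^\infty$ of the multipliers satisfies*

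$$\|\lambda^n-\lambda^\infty\|\ge(1-\eta)\|\lambda^0-\lambda^\infty\|>0\qquad\forall n\ge0. \tag{15}$$

*In particular, no subsequence of $\lambda^n$ converges in measure.*

We shall choose $\lambda\in\Lambda$ and take $z=-G\lambda$, which lies in $H^2\cap H^1_0$. Then $w=0$, so $\lambda$ is a multiplier, and

$$e^{n+1}=P_{\mathcal C}(e^n-\rho Ge^n),\qquad\mathcal C=\Lambda-\lambda. \tag{16}$$

The error will be a wave of horizontal frequency $p_j$, which $G$ hardly damps. On certain very thin sets, called *pins*, we take $|\lambda|=1$, so that the error has a prescribed sign there. The thinner a pin is, the later it affects the iteration. A succession of $L_j$ pins turns the wave into one of frequency $p_{j+1}$ before the damping has acted.

In this section, constants may depend on $\beta_1,\beta_2,\rho_0$ and the sequence $(L_j)$. They do not depend on $\rho$, on the indices, or on the starting index $J$ introduced below.

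### 4.2 Making the iteration follow a prescribed path

**Lemma 4.1.** *Let $f_0,f_1,\dots\in\Lambda$ have equal norms. Let $y_k\in\mathcal C$, $1\le T_0\le T_1\le\cdots$, and $\delta_k>0$ with $\mathcal S=\sum\delta_k^2<\infty$. Suppose that*

$$\|y_k-f_k\|\le C_0\delta_k^2,\qquad T_k[y_k]^2\le C_0\delta_k^2, \tag{17}$$

$$(\mu,f_{k+1}-f_k)\ge-C_0\delta_k\big(\delta_k+\sqrt{T_k}\,[\mu]\big)\qquad\forall\mu\in\mathcal C. \tag{18}$$

*Then there are indices $m_0<m_1<\cdots$ such that the iterates (16) satisfy*

$$\|e^{m_k}-f_k\|^2\le\|e^0-f_0\|^2+C(\mathcal S+\sqrt{\mathcal S}),$$

*where $C$ depends only on $C_0$, $\rho_0$ and $\theta$.*

*Proof.* For $y\in\mathcal C$, nonexpansiveness of $P_{\mathcal C}$ gives

$$\|e^{n+1}-y\|^2\le\|e^n-y\|^2-\theta\rho[e^n]^2+2\rho[e^n][y]\le\|e^n-y\|^2+\frac\rho\theta[y]^2. \tag{19}$$

Split the nonnegative integers into consecutive blocks of lengths $\lceil T_k/\rho\rceil$. Let $m_k$ minimize $[e^n]$ over block $k$, and put $m_{-1}=0$. By (7) and the monotonicity of $T_k$,

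$$\sum_kT_k[e^{m_k}]^2\le C,\qquad\rho(m_k-m_{k-1})\le CT_k. \tag{20}$$

Apply (19) with $y=y_k$ for $m_{k-1}\le n<m_k$. All functions involved have norm at most $2\pi$, so (17) allows us to replace $y_k$ by $f_k$ on both sides:

$$\|e^{m_k}-f_k\|^2\le\|e^{m_{k-1}}-f_k\|^2+C\delta_k^2.$$

Since $\|f_{k+1}\|=\|f_k\|$, (18) gives

$$\|e^{m_k}-f_{k+1}\|^2\le\|e^{m_k}-f_k\|^2+2C_0\delta_k\big(\delta_k+\sqrt{T_k}[e^{m_k}]\big).$$

Add these inequalities over $k$, and use (20) with the Schwarz inequality. □

### 4.3 Description of the data

Fix a large integer $J\ge2$. The *steps* $k=0,1,2,\dots$ enumerate, in lexicographic order, the pairs $(j,l)$ with $j\ge J$ and $0\le l<L_j$. We call $j$ the *stage* of the step, and put

$$\delta_k=\frac{\pi}{2L_j},\qquad t_k=l\delta_k,\qquad\text{so that}\qquad\mathcal S=\frac{\pi^2}4\sum_{j\ge J}\frac1{L_j}.$$

We shall use freely that $\varepsilon_j\le C_m\delta_k^m$ for each fixed $m$. The $N$th partial sum of a sine series on $(0,\pi)$ is denoted by $S_N$.

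**The variable $x_2$.** Let $h_j=\pi\varepsilon_j/p_{j+1}$ and $g_j=\varepsilon_jh_j$. These numbers are $\pi$ times powers of two, and $h_{j+1}\le\varepsilon_j^4h_j$. The *$j$-cells* are the intervals $[ih_j,(i+1)h_j)$. The *gap* of a $j$-cell is its initial subinterval of length $g_j$.

Set $F_{J-2}=F_{J-1}=[\pi/4,3\pi/4)$. For $j\ge J$, obtain $F_j$ from $F_{j-1}$ by removing the gap of each of its $j$-cells. The result is a union of $(j+1)$-cells. Let $F=\bigcap F_j$.

For $j\ge J-2$, mollification provides $\chi_j\in C_c^\infty(0,\pi)$ with $0\le\chi_j\le1$ and $|\chi_j^{(9)}|\le Cg_j^{-9}$, which equals $1$ on $F_j$ and vanishes at distance $g_j/4$ or more from $F_j$. In particular, $\chi_j$ vanishes on the middle half of every gap removed at stages up to $j$. It differs from $1_{F_j}$ on a set of measure at most $\pi\varepsilon_j$.

By (13), $\sum_{i\ge j-2}\varepsilon_i\le C\sum_{i\ge j-2}L_i^{-5}\le CL_j^{-4}$. Hence, for $j\ge J$,

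$$1_{F_{j-1}},\ \chi_{j-1},\ \chi_{j-2}\ \text{ coincide with }1_F\text{ outside a set of measure at most }CL_j^{-4}. \tag{21}$$

Also $p_jg_{j-2}=\pi\varepsilon_{j-2}^2\varepsilon_{j-1}^{-4}\ge\varepsilon_j^{-1}$, so

$$\|\chi_{j-2}-S_{p_j}\chi_{j-2}\|\le p_j^{-9}\|\chi_{j-2}^{(9)}\|\le C\varepsilon_j^9. \tag{22}$$

For a step $k=(j,l)$ let $\tau_k=2^{-l-2}g_j$. In the middle half of every gap removed at stage $j$, place disjoint intervals of lengths $\tau_k$, one for each step of that stage. Let $O_k$ be the union of the left halves of the intervals of step $k$. Let $d_k$ equal $-1$ on these left halves, $+1$ on the right halves, and $0$ elsewhere. Define

$$R_k=h_j\tau_k^{-3}=8^{l+2}\varepsilon_j^{-3}h_j^{-2},\qquad T_k=R_k\delta_k^{-2}.$$

At stage $j$ we have $R_k\le8\varepsilon_j^{-6}h_j^{-2}$, while at the first step of stage $j+1$ the value is at least $64\varepsilon_j^{-11}h_j^{-2}$. Therefore

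$$R_k\le p_j^2\varepsilon_j^{-16},\qquad R_{k+1}\ge8R_k,\qquad R_{k'}\ge\varepsilon_j^{-5}R_k\ \text{ if $k'$ belongs to a later stage.} \tag{23}$$

In particular, $1\le T_0\le T_1\le\cdots$.

**The variable $x_1$.** Put

$$\varphi_{j,t}(x_1)=\cos t\,\sin p_jx_1+\sin t\,\sin p_{j+1}x_1 .$$

For a step $k$ of stage $j$, write $\delta=\delta_k$ and $s=t_k-\delta$. Let $X_k\subset\mathbb R/2\pi\mathbb Z$ be the set on which both $p_jx_1+s$ and $p_{j+1}x_1+s-\pi/2$ are within $\delta/4$ of $2\pi\mathbb Z$.

The first condition defines $p_j$ arcs of total length $\delta/2$. Each is at least two periods of the second condition long, and that condition holds on a fraction $\delta/(4\pi)$ of each period. Thus

$$c\delta^2\le|X_k|\le C\delta^2. \tag{24}$$

Moreover, $X_k$ is $2\pi/p_j$-periodic and consists of at most $2p_{j+1}$ arcs. On $X_k$ we have, for all $t$,

$$|\sin p_jx_1+\sin s|\le\frac\delta4,\qquad|\sin p_{j+1}x_1-\cos s|\le\frac\delta4,\qquad|\varphi_{j,t}-\sin(t-s)|\le\frac\delta2. \tag{25}$$

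If $t_k\le t\le\pi/2$, then $\sin(t-s)\ge\sin\delta>\delta/2$, so $\varphi_{j,t}>0$ on $X_k$. Since $\varphi_{j,t}$ is odd, $X_k$ and $-X_k$ are disjoint. The odd function $\sigma_k=1_{X_k}-1_{-X_k}$ satisfies

$$\sigma_k\varphi_{j,t}\ge0\qquad\text{for }t_k\le t\le\pi/2. \tag{26}$$

**The path and the multiplier.** We define

$$f_k=\tfrac14\varphi_{j,t_k}(x_1)1_F(x_2),\qquad\lambda=-f_0-\sum_k\sigma_k(x_1)1_{O_k}(x_2). \tag{27}$$

The sets $F,O_0,O_1,\dots$ are disjoint, so $\lambda\in\Lambda$. Every $f_k$ has squared norm $\pi|F|/32$. Since $\varphi_{j,\pi/2}=\varphi_{j+1,0}$, we have $f_{k+1}=\frac14\varphi_{j,t_k+\delta_k}1_F$, also at the end of a stage.

The *$k$th pin* is the set where $\sigma_k(x_1)\ne0$ and $x_2\in O_k$. On it, every $\mu\in\mathcal C$ satisfies $\sigma_k\mu\ge0$.

### 4.4 Verification of conditions (17) and (18)

In the next two proofs, $k$ is a step of stage $j$, and $t=t_k$, $\delta=\delta_k$.

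**Lemma 4.2.** *There are $y_k\in\mathcal C$ satisfying (17), with $C_0$ independent of $k$ and $J$.*

*Proof.* Put $W_j=\sin(p_jx_1)\chi_{j-2}(x_2)$ and

$$y_k=\tfrac14\big(\cos t\,W_j+\sin t\,W_{j+1}+Z\big),\qquad Z=\varphi_{j,t}(x_1)\sum_{k'>k}|\sigma_{k'}(x_1)|\,d_{k'}(x_2).$$

The terms of $Z$ live on disjoint subsets of $F_{j-1}\setminus F$ in the variable $x_2$. Thus $|y_k|\le\sqrt2/2<3/4$, and (21) gives $\|y_k-f_k\|\le C\delta^2$.

1) We show that $|\lambda+y_k|\le1$. Off the pins this follows from $|\lambda|\le1/4$. On the pin of a step $k'$ it suffices to check that $\sigma_{k'}y_k\ge0$. There are four cases.

(i) If $k'>k$, then $\chi_{j-2}=\chi_{j-1}=1$ and $Z=-\varphi_{j,t}$ on the pin, so $y_k=0$.

(ii) If $k'\le k$ has stage $j$, then $y_k=\frac14\varphi_{j,t}$ with $t\ge t_{k'}$, and (26) applies.

(iii) If $k'$ has stage $j-1$, then $\chi_{j-2}=1$ and $\chi_{j-1}=0$. Hence $y_k=\frac14\cos t\,\varphi_{j-1,\pi/2}$, and (26) applies.

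(iv) If $k'$ has an earlier stage, both cutoffs vanish and $y_k=0$.

2) We estimate $[y_k]$. The function $W_j$ contains only modes $(p_j,q)$. Use (14) for $q\le p_j$ and (22) for $q>p_j$, and argue likewise for $W_{j+1}$. Together with (23), this gives

$$[W_j]^2+[W_{j+1}]^2\le C\varepsilon_j^{18}p_j^{-2}\le C\varepsilon_j^2/R_k .$$

Since $G\le A^{-1}$, integration by parts gives $[\partial_2\Psi]^2\le\|\Psi\|^2/\beta_2$. The primitive of $d_{k'}$ vanishes outside the intervals of step $k'$ and is bounded by $\tau_{k'}$, so its squared norm is at most $\pi/R_{k'}$. These primitives are mutually orthogonal, and therefore

$$[Z]^2\le C\sum_{k'>k}\frac{\|\varphi_{j,t}\sigma_{k'}\|^2_{L^2(0,\pi)}}{R_{k'}}.$$

If $k'=k+m$ has stage $j$, then $|\varphi_{j,t}|\le m\delta$ on $\pm X_{k'}$ by (25). By (24), the corresponding term is at most $Cm^28^{-m}\delta^4/R_k$. By (23), all later stages together contribute at most $C\varepsilon_j^5/R_k$. Hence $[y_k]^2\le C\delta^4/R_k=C\delta^2/T_k$. □

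**Lemma 4.3.** *Condition (18) holds, with $C_0$ independent of $k$ and $J$.*

*Proof.* We construct a test function $H=\omega(x_1)\psi(x_2)$, essentially supported on the $k$th pin, whose component on $\Sigma$ points along $f_{k+1}-f_k$.

1) Let $\omega_0=\pi\sigma_k/(2|X_k|)=\sum_pc_p\sin px_1$. The coefficient $c_p$ is the mean of $\sin px_1$ over $X_k$. By periodicity, $c_p=0$ for $p<p_j$. By (25),

$$|c_{p_j}+\sin t|+|c_{p_{j+1}}-\cos t|\le C\delta. \tag{28}$$

Put $N=p_{j+1}/\varepsilon_j$, so that $p_{j+1}<N<p_{j+2}$, and let $\omega=S_N\omega_0$. By (24), $\|\omega\|\le\|\omega_0\|\le C/\delta$. The step function $\omega_0$ is bounded by $C\delta^{-2}$ and has at most $Cp_{j+1}$ jumps. Jackson's inequality therefore yields

$$\|\omega-\omega_0\|^2\le C\sup_{|y|\le1/N}\|\omega_0(\cdot+y)-\omega_0\|^2_{L^2(-\pi,\pi)}\le C\delta^{-4}\frac{p_{j+1}}N\le C\delta^2. \tag{29}$$

2) Let $\psi\ge0$ consist of one hat function of integral $h_j$ on each interval of $O_k$. Then

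$$\|\psi\|_{L^1}\le\pi,\qquad\|\psi\|^2\le C\tau_k^2R_k,\qquad\|\psi'\|^2\le CR_k .$$

The function $\psi-1_{F_{j-1}}$ has mean zero on every $j$-cell, and its primitive is bounded by $h_j$. Integration by parts and Bessel's inequality give $\|S_m(\psi-1_{F_{j-1}})\|\le Cmh_j\le C\varepsilon_j$ for $m\le p_{j+1}$. With (21) and (22), we obtain

$$\|S_m\psi-1_F\|\le C\delta\qquad\text{for }m=p_j\text{ and }m=p_{j+1}. \tag{30}$$

3) The function $H=\omega(x_1)\psi(x_2)$ lies in $H_0^1(\Omega)$. Since $N\tau_k\le\pi$,

$$a(H,H)^{1/2}\le C\|\omega\|\big(N\|\psi\|+\|\psi'\|\big)\le C\sqrt{T_k}. \tag{31}$$

Among the frequencies $p_i$, only $p_j$ and $p_{j+1}$ can occur in $\omega$. The orthogonal projection of $H$ onto the modes in $\Sigma$ is thus

$$H_\Sigma=c_{p_j}\sin(p_jx_1)\,S_{p_j}\psi(x_2)+c_{p_{j+1}}\sin(p_{j+1}x_1)\,S_{p_{j+1}}\psi(x_2).$$

By (28) and (30), $\|H_\Sigma-\partial_t\varphi_{j,t}1_F\|\le C\delta$. Taylor's formula then gives

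$$\|f_{k+1}-f_k-\tfrac\delta4H_\Sigma\|\le C\delta^2. \tag{32}$$

4) Let $\mu\in\mathcal C$. The sign condition on the pin gives $(\mu,\omega_0\psi)\ge0$. Since $|\mu|\le2$, (29) implies

$$(\mu,H)\ge-2\|\omega-\omega_0\|_{L^1}\|\psi\|_{L^1}\ge-C\delta .$$

Outside $\Sigma$ the operator $G$ equals $A^{-1}$. By the Schwarz inequality and (31),

$$|(\mu,H-H_\Sigma)|\le[\mu]\,a(H,H)^{1/2}\le C\sqrt{T_k}\,[\mu].$$

Hence $(\mu,H_\Sigma)\ge-C(\delta+\sqrt{T_k}[\mu])$, which together with (32) proves (18). □

### 4.5 Proof of Theorem 4.1

Take $\lambda$ from (27) and $z=-G\lambda$. Since $\lambda^0=0$, we have $e^0=-\lambda$. As $J\to\infty$, (13) and (21) show that

$$\mathcal S\to0,\qquad\|e^0-f_0\|\to0,\qquad\|f_0\|\to\pi/8 .$$

By Lemmas 4.1–4.3, there are numbers $\eta_J\to0$, independent of $\rho\in(0,\rho_0]$, such that $\|e^0-f_0\|\le\eta_J$ and $\|e^{m_k}-f_k\|\le\eta_J$ for all $k$.

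The horizontal frequencies of $f_k$ tend to infinity, so $f_k\rightharpoonup0$. Passing to the weak limit gives $\|\lambda^\infty-\lambda\|\le\eta_J$. Consequently

$$\|\lambda^{m_k}-\lambda^\infty\|\ge\|f_0\|-2\eta_J,\qquad\|\lambda^0-\lambda^\infty\|\le\|f_0\|+2\eta_J .$$

Since $\lambda^\infty$ is a multiplier, $\|\lambda^n-\lambda^\infty\|$ is nonincreasing, and the first bound holds for every $n$. Choosing $J$ large proves (15). A subsequence converging in measure would converge in $L^2$, being uniformly bounded, and this is excluded by (15). □

## 5 Sharpness of the convergence theorem

### 5.1 The integral test

**Theorem 5.1.** *Let $\Omega=(0,\pi)^2$, $V=H^1_0(\Omega)$, and let $\kappa:(0,\infty)\to(0,1/2]$ be nonincreasing. Consider the filters*

$$KE_{pq}=\hat K_{pq}E_{pq},\qquad\kappa(r_{pq})\le\hat K_{pq}\le1. \tag{33}$$

*(i) If (2) holds, the multipliers converge in $L^2(\Omega)$ for every such $K$, all $z\in L^2(\Omega)$ and $\lambda^0\in\Lambda$, and all $\rho\in(0,2/\|G\|)$.*

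*(ii) If (2) fails, there is such a $K$ for which the conclusion of Theorem 4.1 holds. The multiplier is unique in this example.*

*Proof.* Condition (33) implies (10) with $\gamma=1$, so (i) follows from Theorem 3.1.

For (ii), put $\ell(i)=\log_2(1/\kappa(\sqrt{\beta_1}\,2^i))$. This sequence is nondecreasing and $\sum\ell(i)^{-2}<\infty$. Choose $i_0\ge1$ with $\ell(i_0)\ge18$, set $L_0=2$, and define

$$i_{j+1}=i_j+4L_j,\qquad L_{j+1}=\begin{cases}2L_j&\text{if }\ell(i_{j+1})\ge18L_j,\\ L_j&\text{otherwise.}\end{cases}$$

By induction, $9L_j\le\ell(i_j)$. The indices at which $L_j$ doubles contribute at most $1$ to $\sum1/L_j$. At every other index,

$$\sum_{i_j<i\le i_{j+1}}\ell(i)^{-2}\ge\frac{4L_j}{(18L_j)^2}=\frac1{81L_j}.$$

Thus (13) holds.

Take $p_j=2^{i_j}$, and let $\hat K_{pq}$ equal $\varepsilon_j^9$ on $\Sigma_j$ and $1$ elsewhere. Then (14) holds. So does (33), because on $\Sigma_j$

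$$\varepsilon_j^9\ge2^{-\ell(i_j)}=\kappa(\sqrt{\beta_1}\,p_j)\ge\kappa(r_{pq}).$$

Theorem 4.1 applies, and $G$ is injective. □

### 5.2 Denoising on a closed subspace

**Corollary 5.1.** *Let $\Omega=(0,\pi)^2$, $K=I$, and*

$$V=\{v\in H_0^1(\Omega):(v,E_{pq})=0\ \text{ whenever }q\le p=16^{2^j}\text{ for some }j\ge0\}.$$

*Then the conclusion of Theorem 4.1 holds for algorithm (3).*

*Proof.* Take $L_j=2^{j+1}$ and $p_j=16^{2^{j+1}}$, which satisfy (13) and $p_{j+1}=\varepsilon_j^{-4}p_j$. Then $G$ has the form (14), with $\hat K_{pq}=0$ on $\Sigma$, except that it also vanishes on the sixteen modes $(16,q)$, $q\le16$. This exception does not affect the proof of Theorem 4.1. The value of $\|G\|$ is unchanged, Lemma 4.2 uses only upper bounds on $G$, and the test function in Lemma 4.3 contains no modes with $p<p_j$. □

### 5.3 Conclusions

For the Dirichlet denoising problem on smooth domains and axis-parallel rectangles, the convergence theorem of [10] extends to $s=2$. It does not extend to $p=\infty$, and no general rate is available at the endpoint. Norm convergence of the multipliers is not a consequence of convexity and pointwise bounds alone, since it fails on the subspace of Corollary 5.1.

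Condition (2) describes exactly how much attenuation can be tolerated over the class (33). It does not decide the behavior of each individual filter. For example, $(I+A)^{-b}$ attenuates much more strongly but is covered by Theorem 3.1 with a larger $\gamma$. Smoothing of infinite order, such as Gaussian blur, is covered by neither the theorem nor the example, and we leave it open.
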